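# Accelerated sampling from a smooth log-concave density without a warm start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kinetic dynamics reaches a strongly log-concave equilibrium in a time proportional to the square root of the condition number $\varkappa$. Known algorithms either lose this acceleration or pay a fixed power of the dimension $p$ for it. We show that neither loss is necessary for smooth targets. If the derivatives of the potential up to order $4L+1$ are Lipschitz in the Frobenius norm, then total variation error $\varepsilon$ can be reached from a cold start with $C_L\sqrt\varkappa\,(\varkappa p/\varepsilon)^{2/L}$ gradient evaluations. The factor $\sqrt\varkappa$ is needed already for Gaussian targets. The assumption holds for every $L$ for logistic regression posteriors, and for the Gaussian smoothing of any strongly log-concave measure. The algorithm evaluates the force at an auxiliary point that is resampled after each step. The main estimate shows that, up to a negligible remainder, the entropy produced by the discretization is a small fraction of the entropy removed by this resampling.

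## 1. Introduction

Let $\pi\propto e^{-f}$ be a density on $\mathbb R^p$, where $f$ is $m$-strongly convex and has an $M$-Lipschitz gradient. Put $\varkappa=M/m$. Nesterov's method minimizes $f$ with $\sqrt\varkappa$ gradient evaluations, up to a logarithmic factor, in any dimension and from any starting point. A central question about kinetic Langevin methods is whether they can sample from $\pi$ at a comparable cost.

Dalalyan and Riou-Durand (2020) examined two ways of making these methods faster. By tuning the friction and refining the analysis, they reached Wasserstein error $\varepsilon/\sqrt m$ in about $\varkappa^{3/2}(\varkappa+p/\varepsilon^2)^{1/2}$ steps. By exploiting one more derivative of $f$, they improved the dependence on $\varepsilon$. It is natural to ask where this program ends when many derivatives are available.

Each of the two parameters is now well understood on its own. In continuous time, with a suitable friction, relative entropy decays at the accelerated rate (Lu, 2026). In discrete time, an arbitrarily small power of $p$ is achievable with a nearly linear dependence on $\varkappa$ (OpenAI, 2026; Guo et al., 2026).

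The obstacle to combining these results is the behavior far from equilibrium. High-order integrators are accurate in high dimension because a typical velocity, although of length $\sqrt p$, has a component of order one along each fixed direction. After a cold start, a single component may be of order $\sqrt p$. The gradient along one step then need not be close to a polynomial in time, however smooth $f$ is.

We work under the following assumption. Throughout, $|\cdot|$ is the Euclidean norm of a vector, or the Frobenius norm of a matrix or tensor.

**Condition $\mathcal C_r(m,M)$.** The function $f$ is of class $C^{r+1}$, it is $m$-strongly convex, and
$$
|\nabla^kf(x)-\nabla^kf(x')|\le M^{(k+1)/2}\,|x-x'|,\qquad k=1,\dots,r,\quad x,x'\in\mathbb R^p .
$$

For $r=1$ this is the usual setting. For $r=2$ it adds the Frobenius-Lipschitz Hessian assumption used in the analysis of Hamiltonian Monte Carlo. We keep the notation $\varkappa=M/m$ and address three questions.

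- **Q1.** Does acceleration survive when the force is evaluated at a random point near the current position?
- **Q2.** How can a high-order discretization be controlled far from equilibrium?
- **Q3.** Can a smooth target be sampled from a cold start at a cost arbitrarily close to $\sqrt\varkappa$ on the polynomial scale?

Section 2 answers Q1, using only $\mathcal C_1$. Section 3 introduces the discretization and answers Q2. Section 4 contains the main result, Theorem 3, which answers Q3 positively. The proofs are in Sections 7–9.

Replacing $f$ by $f(\cdot/\sqrt M)$, we assume $M=1$ and $m=1/\varkappa$ unless stated otherwise. We also assume $p\ge2$. The letter $C$ denotes constants that depend only on an integer $L$ introduced in Section 3.

## 2. Mixing rate of a kinetic dynamics with a resampled force

Consider on $\mathbb R^{3p}$ the distribution
$$
\Pi\propto e^{-\mathcal H},\qquad \mathcal H(x,y,v)=f(x)+\tfrac12|x-y|^2+\tfrac12|v|^2 .
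$$
Its $x$-marginal is $\pi$. Its $y$-marginal is $\bar\pi=\pi*\mathcal N(0,\mathbf I)$, whose density we write as $e^{-U}$. It is classical that $(\varkappa+1)^{-1}\mathbf I\preceq\nabla^2U\preceq\mathbf I$. The conditional law of $x$ given $(y,v)$ is
$$
\pi_y(dx)\propto\exp\{-f(x)-\tfrac12|x-y|^2\}\,dx ,
$$
and its condition number is at most $2$.

Two operations preserve $\Pi$. The first replaces $X$ by a fresh draw from $\pi_Y$. The second is the flow
$$
\dot X_t=\dot Y_t=V_t,\qquad \dot V_t=-\nabla f(X_t). \tag{1}
$$
We regard $Y$ as the position and $X$ as the point where the force is measured. Out of equilibrium, the conditional mean of $\nabla f(X)$ given $Y$ differs from $\nabla U(Y)$. The next lemma shows that it is still an approximate subgradient of $U$.

**Lemma 1.** *Under $\mathcal C_1(1/\varkappa,1)$, for all $y,u\in\mathbb R^p$,*
$$
\int e^{u\cdot\nabla f(x)}\,\pi_y(dx)\le e^{U(y+u)-U(y)} .
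$$
*Consequently, every probability measure $\mu$ with $\mathrm{KL}(\mu\|\pi_y)<\infty$ satisfies*
$$
u\cdot\int\nabla f\,d\mu\le U(y+u)-U(y)+\mathrm{KL}(\mu\|\pi_y). \tag{2}
$$

The error term in (2) does not grow with $|u|$. This matters because $u$ will be the displacement from the current position to equilibrium, which can be of order $\sqrt{\varkappa p}$.

The next theorem applies to any process that obeys (1) on average. In divergences and distances, we identify a random variable with its law.

**Theorem 1.** *Assume $\mathcal C_1(1/\varkappa,1)$. Let $(X_t,Y_t,V_t)_{0\le t\le T}$ be a square-integrable process with the following properties.*

*(a) The map $t\mapsto(Y_t,V_t)$ is continuous in $\mathbb L_2$, and $t\mapsto X_t$ has one-sided limits in $\mathbb L_2$. Moreover, $Y_t=Y_0+\int_0^tV_s\,ds$ and $\mathbf E[V_0\mid Y_0]=0$.*

*(b) For every $\psi\in C^3$ with bounded second and third derivatives,*
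$$
\mathbf E[\nabla\psi(Y_t)\cdot V_t]=\int_0^t\mathbf E\big[V_s^\top\nabla^2\psi(Y_s)V_s-\nabla\psi(Y_s)\cdot\nabla f(X_s)\big]\,ds .
$$

*(c) For all $t$, $\mathrm{KL}((X_t,Y_t,V_t)\|\Pi)\le\bar K<\infty$.*

*If $\tau$ is independent of the process and has density $2(T-t)/T^2$ on $[0,T]$, then*
$$
\mathrm{KL}(Y_\tau\|\bar\pi)\le\frac23\,\bar K+\frac{W_2^2(Y_0,\bar\pi)}{3T^2}.
$$

Talagrand's inequality gives $W_2^2(Y_0,\bar\pi)\le4\varkappa\,\mathrm{KL}(Y_0\|\bar\pi)$. Hence a time of order $\sqrt\varkappa$ reduces the divergence by a constant factor, provided $\bar K$ is not much larger than the initial divergence. A discretization therefore does not have to track the exact flow. It only has to satisfy (b) and produce little entropy.

## 3. A high-order discretization and a bound on its entropy production

Fix an integer $L\ge1$, put $n=(6L)^{4L}$, and choose a step size $h\le1$. The points $jh/n$, $j=1,\dots,n$, are called *nodes*. Let $\mathcal I$ denote interpolation at the nodes by a polynomial of degree less than $n$.

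One step of the method is called a *flight*. It starts from a state $(x,y,v)$ and proceeds as follows.

1. **Path.** Put $Q^0_s=x+sv$ and
$$
Q^{l+1}_s=x+sv-\int_0^s(s-t)\,\mathcal I[\nabla f(Q^l)]_t\,dt,\qquad l=0,\dots,L-1 .
$$
Write $Q=Q^L$. Define the gradient along the path and the residual by
$$
G_s=\nabla f(Q_s),\qquad R_s=\ddot Q_s+G_s .
$$
2. **Duration.** Draw an exponential variable $E$ with mean $h$ and an independent, uniformly chosen node $B$. Put $S=E\wedge B$.
3. **Motion.** For $0\le s\le S$, the state is $(X_s,Y_s,V_s)=(Q_s,\ y+Q_s-x,\ \dot Q_s)$.
4. **Correction.** If $S$ is not a node, replace $V_S$ by $V_S-hR_S$.
5. **Resampling.** Replace $X_S$ by a draw from $\pi_{Y_S}$.

Apart from the last draw, a flight uses at most $nL+1$ gradients. During the motion the acceleration is $-\nabla f(X_s)+R_s$. Corrections of size $-hR_s$ occur at rate $1/h$, so the mean acceleration is exactly $-\nabla f(X_s)$.

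Suppose now that the initial state is random. For a fixed $s\in[0,h]$, we introduce three quantities:

- $K(s)$ is the divergence from $\Pi$ of the state $(Q_s,y+Q_s-x,\dot Q_s)$;
- $K^+(s)$ is the divergence after step 4, given $S=s$;
- $\Delta(s)\ge0$ is the amount by which step 5 then decreases the divergence.

By the chain rule, $K^+(s)-\Delta(s)$ is the divergence of the final pair $(Y,V)$ from $\bar\pi\otimes\mathcal N(0,\mathbf I)$. We call $\Delta=\mathbf E[\Delta(S)]$ the *dissipation* of the flight.

**Theorem 2.** *Assume $\mathcal C_{4L+1}(1/\varkappa,1)$ and $h\le1/C$. Suppose that the initial state has divergence $K<\infty$ from $\Pi$, and that the law of $x$ given $(y,v)$ is $\pi_y$. Then $\Delta<\infty$ and, for every $b\in[0,h]$,*
$$
\mathbf E\big[K^+(S)\mathbf 1_{S\le b}+K(b)\mathbf 1_{S>b}\big]\le K+C\sqrt h\,\big\{\Delta+h^{2L}(p+K)\big\}.
$$

Taking $b=h$, the expected divergence after a complete flight is at most
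$$
K-(1-C\sqrt h)\,\Delta+Ch^{2L+1/2}(p+K).
$$
The theorem does not say that the residual is small, and in general it is not. It says that a large residual forces a large dissipation.

Here is the main idea. If $\Delta(s)$ is small, we can integrate by parts in $X_s$ almost as if the system were at equilibrium. This expresses $G_s$ through the Jacobian of the flight, and that Jacobian is a time integral of $\nabla G$. The non-polynomial part of $G$ is therefore smaller than the non-polynomial part of $\nabla G$, by a power of $h$. Since $x$ has just been resampled, an interpolation inequality leads back from $\nabla G$ to $G$ at a smaller cost. Repeating this loop $4L$ times leaves only the dissipation and a negligible remainder.

## 4. The sampler and its complexity

Let $\varepsilon\in(0,1/4)$ and $D=\varkappa p/\varepsilon$. Set
$$
T=5\sqrt\varkappa,\qquad h=h_0D^{-3/(2L)},\qquad J=\lceil14\log D\rceil,
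$$
where $h_0>0$ depends only on $L$.

The sampler is given a point $\theta_0$ with $f(\theta_0)\le\min f+p$. Nesterov's method finds such a point from any $\theta$ with $O(\sqrt\varkappa\log(2+|\nabla f(\theta)|^2/(mp)))$ gradients.

The sampler draws $y\sim\mathcal N(\theta_0,2\mathbf I)$ and repeats the following *epoch* $J$ times.

> Draw $x\sim\pi_y$, $v\sim\mathcal N(0,\mathbf I)$, and $\tau$ as in Theorem 1. Run consecutive flights from $(x,y,v)$ up to total time $\tau$, and replace $y$ by $Y_\tau$.

The output is a final draw from $\pi_y$.

The draws from $\pi_y$ are well-conditioned problems, for which we use the following result.

**Fact A** (Guo et al., 2026, Theorem 1, building on OpenAI, 2026). *Let $\phi\in C^2(\mathbb R^p)$ have a $\beta$-Lipschitz gradient, and let the density proportional to $e^{-\phi}$ satisfy a log-Sobolev inequality with constant $\alpha$. The latter holds if $\phi$ is $\alpha$-strongly convex. For every $\nu>0$, every point $x_0$ and every $\epsilon\in(0,1/4)$, this density can be sampled with total variation error $\epsilon$ using at most*
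$$
C_\nu(\beta/\alpha)\big(p+\beta/\alpha+\epsilon^{-1}+|\nabla\phi(x_0)|^2/\beta\big)^\nu
$$
*evaluations of $\nabla\phi$.*

To make the cost deterministic, the run is aborted on two rare events specified in Section 9.

**Theorem 3.** *For every integer $L\ge1$ there is a constant $C_L$ with the following property. Let $f$ satisfy $\mathcal C_{4L+1}(m,M)$, let $f(\theta_0)\le\min f+p$, and let $\varepsilon\in(0,1/4)$. Then the output of the sampler is within total variation distance $\varepsilon$ of $\pi$, and every run uses at most*
$$
C_L\,\sqrt\varkappa\,\Big(\frac{\varkappa p}{\varepsilon}\Big)^{2/L}
$$
*evaluations of $\nabla f$.*

The higher derivatives appear only in the analysis. The algorithm evaluates nothing but gradients.

**Optimality.** Gaussian targets satisfy $\mathcal C_r$ for every $r$. At a small constant accuracy they require $\Omega(\min\{\sqrt\varkappa,p\})$ gradient evaluations, even when the mode is known (Chewi et al., 2024). Thus, for $p\ge\sqrt\varkappa$, the exponents of $\varkappa$, $p$ and $1/\varepsilon$ in Theorem 3 tend simultaneously to their optimal values as $L\to\infty$.

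**Generalized linear models.** Let $f(\theta)=\frac m2|\theta|^2+\sum_i\ell_i(a_i^\top\theta)$, where the $\ell_i$ are smooth and convex, with $|\ell_i^{(k)}|\le c^k$ for $2\le k\le r+1$. Let $\mathbf A$ be the matrix with rows $a_i^\top$. For $k\ge2$, the tensor $\nabla^k(u\cdot\nabla f)$ is the image under $(\mathbf A^\top)^{\otimes k}$ of a diagonal tensor of norm at most $c^{k+1}|\mathbf Au|$. Hence $\mathcal C_r$ holds with $M=m+c^2\|\mathbf A\|_{\rm op}^2$. For logistic regression, this is the usual Lipschitz constant of the gradient up to a factor depending only on $r$, whatever the design.

**Wasserstein distance.** Run the sampler with accuracy $\varepsilon'$ and project the output on the ball of radius $\varrho$ around $\theta_0$. For $X\sim\pi$ we have $\mathbf E|X-\theta_0|^4\le Cp^2/m^2$. A maximal coupling and the inequality $(a-\varrho)_+\le a^2/\varrho$ bound the $W_2$ error by $2\varrho\sqrt{\varepsilon'}+Cp/(m\varrho)$. Taking $\varrho$ of order $p/(\varepsilon\sqrt m)$ and $\varepsilon'$ of order $\varepsilon^4/p^2$ gives error $\varepsilon/\sqrt m$ at cost $C\sqrt\varkappa(\varkappa p/\varepsilon)^{8/L}$.

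Smoothness of every order is automatic after convolution with a Gaussian. This gives a statement with no regularity assumption.

**Corollary 1.** *Let $\pi_0\propto e^{-f_0}$, where $f_0:\mathbb R^p\to(-\infty,+\infty]$ is $m$-strongly convex. Let $\eta>0$, $\pi=\pi_0*\mathcal N(0,\eta\mathbf I)$ and $\varkappa_\eta=1+1/(m\eta)$. For every $\nu>0$, starting from a point $\theta_0$ as in Theorem 3, one can sample from $\pi$ with total variation error $\varepsilon$ using at most $C_\nu\sqrt{\varkappa_\eta}\,(\varkappa_\eta p/\varepsilon)^\nu$ evaluations of the score $\nabla\log\pi$.*

The score is needed at the single noise level $\eta$ only.

## 5. Related work

Nonasymptotic bounds for kinetic Langevin Monte Carlo go back to Cheng et al. (2018) and Dalalyan and Riou-Durand (2020). The accelerated rate of the diffusion was proved in $\mathbb L_2$ by Cao, Lu and Wang (2023), and in entropy by Lu (2026); see also Li and Lu (2026). Bou-Rabee (2026) showed that standard splitting schemes do not inherit it.

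Among accelerated algorithms, Chen, Chewi, Rakhlin and Zhang (2026) obtain the complexity $\widetilde O(\varkappa^{2/3}p^{1/3})$. The proximal bouncy particle sampler of Chen, Chewi, Lu and Zhang, and the reflected dynamics of Yuan, Guo and Chen (2026), obtain $\widetilde O(\varkappa^{1/2}p^{1/4})$ from a warm start. These bounds are surveyed by Chen, Chewi, Lu and Zhang (2026) and by Zhou and Suzuki (2026). They require only $\mathcal C_1$.

Higher smoothness was used to reduce the dependence on $p$ by Lee, Song and Vempala (2018), Mou et al. (2021), and Zhang, Altschuler and Chewi (2026). We know of no earlier cold-start bound of the form $\varkappa^{1/2+\nu}p^\nu$, with $\nu$ arbitrarily small, for a comparable class of non-Gaussian targets.

Several of our ingredients are borrowed.

- The pair $(x,y)$ and the draws from $\pi_y$ come from the proximal sampler of Lee, Shen and Tian (2021).
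- Polynomial collocation was brought to sampling by Lee, Song and Vempala (2018).
- Removing quadrature bias through a random evaluation time is the idea of Shen and Lee (2019).
- Random integration times are standard in Hamiltonian methods (Bou-Rabee and Sanz-Serna, 2017; Fu and Wibisono, 2025).
- The proof of Theorem 1 follows Lu's strategy of differentiating $W_2^2$ twice and balancing the velocity covariance against the Jacobian of the Brenier map. We claim no novelty for its analogue for the exact Hamiltonian flow. Lemma 1 is what allows an inexact force.

The main new estimate is Theorem 2.

## 6. Conclusion

Concerning Q1, a resampled force is an approximate subgradient, and this suffices for acceleration. Concerning Q2, the error of a high-order scheme far from equilibrium can be charged to the entropy that the scheme dissipates. Together, these facts answer Q3. The table compares the resulting bound with earlier ones at fixed accuracy, omitting logarithms.

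| Source | Start | Condition | Gradient evaluations |
|---|---|---|---|
| Dalalyan and Riou-Durand (2020), in $W_2$ | cold | $\mathcal C_1$ | $\varkappa^{3/2}(\varkappa+p)^{1/2}$ |
| Chen, Chewi, Rakhlin and Zhang (2026) | cold | $\mathcal C_1$ | $\varkappa^{2/3}p^{1/3}$ |
| Guo et al. (2026) | cold | $\mathcal C_1$ | $\varkappa(\varkappa p)^{\nu}$, any $\nu>0$ |
| Yuan, Guo and Chen (2026) | warm | $\mathcal C_1$ | $\varkappa^{1/2}p^{1/4}$ |
| Theorem 3 | cold | $\mathcal C_{4L+1}$ | $\varkappa^{1/2}(\varkappa p)^{2/L}$ |

Two limitations remain. First, the constants $n$ and $C_L$ are very large, and we have not tried to optimize them. Second, we do not prove the same bound on evaluations of $\nabla f$ under $\mathcal C_1$ alone. Corollary 1 applies to such potentials, but it needs exact values of the smoothed score.

## 7. Proof of the mixing rate

### 7.1. Proof of Lemma 1

By translation, take $y=0$, and put $\phi=f+\frac12|\cdot|^2$. For $x,x'\in\mathbb R^p$, write $d=x'-x$ and $g=\nabla f(x)$. Smoothness and convexity give
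$$
2f(x+d/2)\le2f(x)+g\cdot d+|d|^2/4,\qquad f(x)+g\cdot d\le f(x'+u)-u\cdot g .
$$
Since $|x+d/2|^2=\frac12|x|^2+\frac12|x'|^2-\frac14|d|^2$, it follows that
$$
2\phi\Big(\frac{x+x'}2\Big)\le\big\{\phi(x)-u\cdot\nabla f(x)\big\}+\big\{f(x'+u)+\tfrac12|x'|^2\big\}.
$$
The Prékopa–Leindler inequality yields
$$
\int e^{-\phi+u\cdot\nabla f}\ \int e^{-f(x'+u)-|x'|^2/2}\,dx'\le\Big(\int e^{-\phi}\Big)^2 .
$$
The second integral on the left equals $e^{U(0)-U(u)}\int e^{-\phi}$, which proves the first claim. Inequality (2) follows from the variational formula for relative entropy. ∎

### 7.2. Proof of Theorem 1

Let $\omega$ be $\bar\pi$ conditioned on a large ball. Let $Z\sim\mathcal N(0,\sigma^2\mathbf I)$ be independent of the process. Write $\mathsf h$ for differential entropy, and put
$$
\mathcal W(Y)=\tfrac12W_2^2(Y+Z,\omega),\qquad w(t)=\mathcal W(Y_t),
$$
$$
F_t=\mathrm{KL}(Y_t\|\bar\pi),\qquad F^\sigma_t=\mathrm{KL}(Y_t+Z\|\bar\pi).
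$$
The function $w$ is continuous, while $F_t$ and $F_t^\sigma$ are lower semicontinuous in $t$.

Fix $t\in(0,T)$ and write $Y=Y_t$. Define
$$
u=\mathbf E[V_t\mid Y],\qquad\boldsymbol\Sigma=\mathrm{Cov}(V_t\mid Y),\qquad g_\pm=\mathbf E[\nabla f(X_{t\pm})\mid Y].
$$
Let $I$ be the expected divergence from $\mathcal N(0,\mathbf I)$ of the law of $V_t$ given $Y$. Let $I_\pm$ be the expected divergence from $\pi_Y$ of the law of $X_{t\pm}$ given $Y$.

Assumption (c) passes to one-sided limits by lower semicontinuity. Under $\Pi$, the variables $x$ and $v$ are independent given $y$. The chain rule and the maximum entropy property of Gaussians therefore give
$$
F_t+I+I_\pm\le\bar K,\qquad \mathbf E\big[|u|^2+\operatorname{tr}\boldsymbol\Sigma-p-\log\det\boldsymbol\Sigma\big]\le2I. \tag{3}
$$

**Step 1: the mean motion.** For small $\delta\ne0$, put $\widetilde Y_\delta=Y+\delta u-\frac{\delta^2}2g_\pm$, where $\pm$ is the sign of $\delta$. Let $Y^*\sim\omega$ be the image of $Y+Z$ under the optimal transport map. Coupling both $\widetilde Y_\delta+Z$ and $\widetilde Y_{-\delta}+Z$ with $Y^*$, we obtain
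$$
\mathcal W(\widetilde Y_\delta)+\mathcal W(\widetilde Y_{-\delta})-2w(t)\le\delta^2\,\mathbf E\Big[|u|^2+\frac{g_++g_-}2\cdot(Y^*-Y-Z)\Big]+o(\delta^2).
$$
We have $\mathbf E[g_\pm\cdot Z]=0$. Inequality (2) holds simultaneously for all displacements, so it applies to $Y^*-Y$. Hence the right-hand side is at most
$$
\delta^2\Big\{\mathbf E|u|^2+\int U\,d\omega-\mathbf EU(Y)+\frac{I_++I_-}2\Big\}+o(\delta^2). \tag{4}
$$

**Step 2: the velocity fluctuations.** Let $\varphi_\delta$ be the convex Brenier potential that transports $Y_{t+\delta}+Z$ to $\omega$. Since $\omega$ has compact support, $\varphi_\delta$ is Lipschitz, uniformly in $\delta$. Thus $\bar\varphi_\delta(y)=\mathbf E\varphi_\delta(y+Z)$ has derivatives of orders one to three bounded uniformly in $\delta$ and $y$. With $\psi_\delta=\frac12|\cdot|^2-\bar\varphi_\delta$, Kantorovich duality gives
$$
w(t+\delta)-\mathcal W(\widetilde Y_\delta)\le\mathbf E\psi_\delta(Y_{t+\delta})-\mathbf E\psi_\delta(\widetilde Y_\delta). \tag{5}
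$$
By (a) and (b), with all functions on the right evaluated at $Y$,
$$
\mathbf E\psi_\delta(Y_{t+\delta})=\mathbf E\Big[\psi_\delta+\delta\nabla\psi_\delta\cdot u+\frac{\delta^2}2\big\{\langle\nabla^2\psi_\delta,uu^\top+\boldsymbol\Sigma\rangle-\nabla\psi_\delta\cdot g_\pm\big\}\Big]+o(\delta^2).
$$
Taylor's formula gives the same expansion for $\mathbf E\psi_\delta(\widetilde Y_\delta)$, without $\boldsymbol\Sigma$. The remainders are uniform over the family $(\psi_\delta)$, by the derivative bounds and dominated convergence. For the same reason, we may evaluate the Hessian at $Y_{t+\delta}$ instead of $Y$. The right-hand side of (5) is therefore
$$
\frac{\delta^2}2\,\mathbf E\big[\operatorname{tr}\boldsymbol\Sigma-\langle\nabla^2\bar\varphi_\delta(Y_{t+\delta}),\boldsymbol\Sigma\rangle\big]+o(\delta^2).
$$

For positive definite matrices, $\langle\mathbf B,\boldsymbol\Sigma\rangle\ge p+\log\det\mathbf B+\log\det\boldsymbol\Sigma$. The distributional Hessian of $\varphi_\delta$ dominates its Alexandrov Hessian $\nabla_A^2\varphi_\delta$. The concavity of $\log\det$ and the Monge–Ampère equation (McCann, 1997) then give
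$$
\mathbf E\log\det\nabla^2\bar\varphi_\delta(Y_{t+\delta})\ge\mathbf E\log\det\nabla^2_A\varphi_\delta(Y_{t+\delta}+Z)=\mathsf h(\omega)-\mathsf h(Y_{t+\delta}+Z).
$$
The map $t\mapsto\mathsf h(Y_t+Z)=\mathbf EU(Y_t+Z)-F_t^\sigma$ is upper semicontinuous. We conclude that the right-hand side of (5) is at most
$$
\frac{\delta^2}2\Big\{\mathbf E[\operatorname{tr}\boldsymbol\Sigma-p-\log\det\boldsymbol\Sigma]+\mathsf h(Y+Z)-\mathsf h(\omega)\Big\}+o(\delta^2). \tag{6}
$$

**Step 3: integration in time.** Add (4) to the two instances of (6) with $\pm\delta$. Use (3) and the bound $\mathbf EU(Y+Z)\le\mathbf EU(Y)+p\sigma^2/2$. With $\gamma=\mathrm{KL}(\omega\|\bar\pi)+p\sigma^2/2$, this gives
$$
\limsup_{\delta\to0}\frac{w(t+\delta)+w(t-\delta)-2w(t)}{\delta^2}\le2\bar K-2F_t-F_t^\sigma+\gamma. \tag{7}
$$
Let $\chi$ be a continuous majorant of the right-hand side. By Schwarz's theorem on symmetric second derivatives, the function $w(t)-\int_0^t(t-s)\chi(s)\,ds$ is concave.

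Its right derivative at $0$ is nonpositive. Indeed, keeping the optimal coupling of time $0$ and using $\mathbf E[V_0\mid Y_0]=0$, we get $w(\delta)\le w(0)+o(\delta)$. Therefore
$$
0\le w(T)\le w(0)+\int_0^T(T-t)\chi(t)\,dt .
$$
The right-hand side of (7) is upper semicontinuous and bounded above, so it is a decreasing limit of such majorants. Thus
$$
\int_0^T(T-t)(2F_t+F^\sigma_t)\,dt\le w(0)+T^2\bar K+T^2\gamma/2 .
$$
Let $\sigma\to0$ and let the ball exhaust $\mathbb R^p$. Fatou's lemma gives
$$
3\int_0^T(T-t)F_t\,dt\le\tfrac12W_2^2(Y_0,\bar\pi)+T^2\bar K .
$$
The theorem follows from the convexity of relative entropy. ∎

## 8. Proof of the bound on entropy production

In this section $r=4L+1$. For functions of the initial state, $\nabla$ is the Jacobian with respect to $(x,v)$, and $\nabla_x$, $\nabla_v$ are its two blocks.

### 8.1. Preliminary estimates

Let $\rho$ have finite divergence from $\Pi$, and hence finite second moments. If $\Psi$ is a bi-Lipschitz $C^1$ diffeomorphism, a change of variables gives
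$$
\mathrm{KL}(\Psi_\#\rho\|\Pi)=\mathrm{KL}(\rho\|\Pi)+\mathbf E_\rho\big[\mathcal H\circ\Psi-\mathcal H-\log|\det\nabla\Psi|\big]. \tag{8}
$$
Expanding the logarithm and using $|\operatorname{tr}\mathbf B^j|\le|\mathbf B|^2\|\mathbf B\|_{\rm op}^{j-2}$ for $j\ge2$, we also have
$$
-\log\det(\mathbf I-\mathbf B)\le\operatorname{tr}\mathbf B+|\mathbf B|^2\qquad\text{whenever }\|\mathbf B\|_{\rm op}\le1/2. \tag{9}
$$

Apply (8) to the map that replaces $x$ by $x-\frac12\nabla f(x)$ and halves both $v$ and $x-y$. It decreases $\mathcal H$ by at least $\frac38(|\nabla f(x)|^2+|v|^2+|x-y|^2)$, and its Jacobian determinant is at least $2^{-3p}$. Since the left-hand side of (8) is nonnegative,
$$
\mathbf E_\rho\big[|\nabla f(x)|^2+|v|^2+|x-y|^2\big]\le3\,\mathrm{KL}(\rho\|\Pi)+6p. \tag{10}
$$

**Lemma 2.** *Let $\psi:\mathbb R^p\to\mathbb R^p$ be of class $C^r$, with bounded derivatives of orders $1,\dots,r$. Put $N_j=(\int|\nabla^j\psi|^2d\pi_y)^{1/2}$. For every $\Lambda\ge1$,*
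$$
N_1\le(\Lambda+2r)N_0+\Lambda^{1-r}N_r .
$$

*Proof.* Let $\phi$ be the potential of $\pi_y$, and let $\mathcal Lg=\operatorname{tr}\nabla^2g-\nabla\phi\cdot\nabla g$. For a scalar function $g$, integration by parts and Bochner's identity give
$$
\int|\nabla g|^2d\pi_y=-\int g\,\mathcal Lg\,d\pi_y,\qquad\int(\mathcal Lg)^2d\pi_y=\int\big(|\nabla^2g|^2+\nabla g^\top\nabla^2\phi\,\nabla g\big)d\pi_y .
$$
Apply these identities to the entries of $\nabla^{j-1}\psi$ and sum. Since $\nabla^2\phi\preceq2\mathbf I$, the Cauchy–Schwarz inequality yields
$$
N_j^2\le N_{j-1}(N_{j+1}+2N_j),\qquad 1\le j<r .
$$
If $N_1\le(\Lambda+2r)N_0$, there is nothing to prove. Otherwise, induction gives $N_{j+1}/N_j\ge N_j/N_{j-1}-2\ge\Lambda$ for all $1\le j<r$. Hence $N_r\ge\Lambda^{r-1}N_1$. ∎

**Lemma 3.** *Uniformly in $s\in[0,h]$ and in $(x,v)$,*
$$
\|\nabla G_s\|_{\rm op}+\|\nabla\ddot Q_s\|_{\rm op}\le C,\qquad|\nabla^jG_s|\le C\sqrt p\quad(1\le j\le r).
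$$
*Moreover, $e_s=\ddot Q_s+\mathcal I[G]_s$ satisfies*
$$
|e_s|+|\nabla e_s|\le Ch^{2L}\big(|\nabla f(x)|+|v|+\sqrt p\big).
$$

*Proof.* For a map $\Phi$ with values in $\mathbb R^p$, let $[\Phi]_j$ be the supremum of $|\nabla^j(u\cdot\Phi)|$ over all points and all unit vectors $u$. It bounds the operator norm of $\nabla^j\Phi$, viewed as a linear map from $j$-tensors to $\mathbb R^p$. Also, $|\nabla^j\Phi|\le\sqrt p\,[\Phi]_j$.

Condition $\mathcal C_r$ says that $[\nabla f]_j\le1$ for $1\le j\le r$. Operator norms multiply under tensor products, so Faà di Bruno's formula gives
$$
[\nabla f\circ\Phi]_j\le\sum_{\mathcal P}\prod_{A\in\mathcal P}[\Phi]_{\#A},
$$
where $\mathcal P$ runs over the partitions of $\{1,\dots,j\}$.

Now $\ddot Q_s^{l+1}$ and $h^{-2}(Q^{l+1}_s-x-sv)$ are linear combinations, with bounded coefficients, of the values of $\nabla f(Q^l)$ at the nodes. By induction on $l\le L$, the seminorms $[\cdot]_j$ of $Q_s^l$, $\ddot Q^l_s$ and $\nabla f(Q^l_s)$ are at most $C$. This proves the first claim.

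For the second, put
$$
d_l=\sup_s\big(|Q_s^{l+1}-Q_s^l|+|\nabla Q_s^{l+1}-\nabla Q_s^l|\big).
$$
Then $d_0\le Ch^2(|\nabla f(x)|+|v|+\sqrt p)$. The Hessian of $f$ is Lipschitz in the Frobenius norm, so $\nabla f(Q_s^{l+1})-\nabla f(Q_s^l)$ and its Jacobian have norm at most $Cd_l$. Hence $d_{l+1}\le Ch^2d_l$. It remains to note that $e=\mathcal I[\nabla f(Q^L)-\nabla f(Q^{L-1})]$. ∎

Define $\Theta_s(x,v)=(Q_s,\dot Q_s-hR_s)$ if $s$ is not a node, and $\Theta_s(x,v)=(Q_s,\dot Q_s)$ if it is. By Lemma 3, the Jacobians of $\Theta_s$ and of $(x,v)\mapsto(Q_s,\dot Q_s)$ are within $Ch$ of the identity in operator norm. For $h\le1/C$, both maps are therefore bi-Lipschitz diffeomorphisms.

Steps 3 and 4 of a flight leave $x-y$ unchanged, so (8) applies to them. In particular, $K^+(s)$ is bounded in $s$, and $\Delta<\infty$.

Let $\lambda$ be the law of $S$. For a quantity $\Phi_s$ that depends on $s$ and on the initial state, put
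$$
\|\Phi\|^2=\int\mathbf E|\Phi_s|^2\,\lambda(ds).
$$
Theorem 2 follows by combining the next two propositions.

### 8.2. The entropy production is quadratic in the residual

**Proposition 1.** *The left-hand side in Theorem 2 is at most $K+Ch^2(\|R\|^2+\|\nabla R\|^2)$.*

*Proof.* Let $\mathbf J_s$ be the Jacobian of $(Q_s,\dot Q_s)$, and let $\mathbf N_s$ be the Jacobian of $(0,R_s)$. Along the path, the derivative of $\mathcal H$ is $\dot Q_s\cdot R_s$. Furthermore,
$$
\dot{\mathbf J}_s=\begin{bmatrix}0&\mathbf I\\-\nabla^2f(Q_s)&0\end{bmatrix}\mathbf J_s+\mathbf N_s .
$$
The block matrix has zero trace, so (8) gives
$$
K'(s)=\mathbf E\big[\dot Q_s\cdot R_s-\operatorname{tr}(\mathbf N_s\mathbf J_s^{-1})\big].
$$
A correction changes $\mathcal H$ by $-h\dot Q_s\cdot R_s+\frac{h^2}2|R_s|^2$. It multiplies the Jacobian determinant by $\det(\mathbf I-h\mathbf N_s\mathbf J_s^{-1})$. By (8) and (9), when $s$ is not a node,
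$$
K^+(s)-K(s)\le-hK'(s)+Ch^2\,\mathbf E\big[|R_s|^2+|\nabla R_s|^2\big]. \tag{11}
$$
Away from the nodes, $\lambda$ has density $h^{-1}\mathbf P(S>s)$. The left-hand side in Theorem 2 thus equals
$$
K+\int_0^b\mathbf P(S>s)\Big\{K'(s)+\frac{K^+(s)-K(s)}h\Big\}\,ds .
$$
When (11) is inserted, the terms containing $K'(s)$ cancel, and the claim follows. ∎

### 8.3. The residual is controlled by the dissipation

**Proposition 2.** *Put $\xi=\sqrt\Delta+h^L\sqrt{p+K}$. Then $\|R\|+\|\nabla R\|\le Ch^{-3/4}\xi$.*

*Proof.* For $k<n$, let $\mathsf P_k$ be the orthogonal projection in $\mathbb L_2(\lambda)$ onto polynomials in $s$ of degree at most $k$. Let $\mathsf P_k^\perp=\mathrm{Id}-\mathsf P_k$. Both operators act entrywise and commute with $\nabla$.

The law of $S/h$ depends only on $n$, and it gives mass at least $1/(en)$ to each rescaled node. Therefore $\mathsf P_k$ is an integral operator with kernel bounded by $C$, and
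$$
\sup_s|\mathcal I[\Phi]_s|\le C\Big(\int|\Phi_s|^2\lambda(ds)\Big)^{1/2}. \tag{12}
$$
Put
$$
a_k=\|\mathsf P_k^\perp G\|,\qquad b_k=\|\mathsf P_k^\perp\nabla G\| .
$$
Both sequences are nonincreasing, and $b_0\le C\sqrt p$.

Since $\mathcal I$ fixes polynomials of degree at most $k$, we have $R=(\mathrm{Id}-\mathcal I)\mathsf P_k^\perp G+e$. Lemma 3, (10) and (12) give
$$
\|R\|\le C(a_k+\xi),\qquad\|\nabla R\|\le C(b_k+\xi). \tag{13}
$$

Fix $k$, put $k'=L(k+2)$, and suppose that $2k'<n$. We will prove that
$$
a_{2k'}+b_{2k'}\le C\big(h^{1/4}b_k+h^{-3/4}\xi\big). \tag{14}
$$

**Step 1: the Jacobians are nearly polynomial.** We have
$$
\nabla Q_s=[\mathbf I\ \ s\mathbf I]+\int_0^s(s-t)\nabla\ddot Q_t\,dt,\qquad\nabla\dot Q_s=[0\ \ \mathbf I]+\int_0^s\nabla\ddot Q_t\,dt .
$$
Let $\overline{\mathbf J}_s$ be the $2p\times2p$ matrix obtained by stacking these two expressions, with $\nabla\ddot Q$ replaced by $-\mathsf P_k\nabla G$. It is a polynomial in $s$ of degree at most $k+2$, and $\|\overline{\mathbf J}_s-\mathbf I\|_{\rm op}\le Ch$.

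The replacement error is
$$
\nabla\ddot Q+\mathsf P_k\nabla G=-\mathcal I[\mathsf P_k^\perp\nabla G]+\nabla e .
$$
By Lemma 3, (10) and (12), its supremum over $s$ has $\mathbb L_2$-norm at most $C(b_k+\xi)$. Together with (13), this gives
$$
\|\nabla\Theta-\overline{\mathbf J}\|\le Ch(b_k+\xi).
$$
The two inverses are bounded in operator norm, so their difference obeys the same bound. Moreover, $\overline{\mathbf J}_s^{-1}$ differs from the polynomial $\sum_{i<L}(\mathbf I-\overline{\mathbf J}_s)^i$ by at most $Ch^L\sqrt p\le C\xi$ in Frobenius norm. The same reasoning applies to the inverse of the upper left block $\nabla_xQ_s$.

Let $\mathbf A_s$ consist of the first $p$ columns of $(\nabla\Theta_s)^{-1}$, and let $\mathbf B_s=(\nabla_xQ_s)^{-1}\nabla_vQ_s$. Both are bounded in operator norm. We have just approximated both by polynomials of degree at most $k'$, so
$$
\|\mathsf P_{k'}^\perp\mathbf A\|+\|\mathsf P_{k'}^\perp\mathbf B\|\le C(hb_k+\xi). \tag{15}
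$$

**Step 2: integration by parts out of equilibrium.** Put $\psi_s=(\mathsf P_{k'}^\perp G)_s$. This is a $C$-Lipschitz function of $(x,v)$.

Fix $s$, and let $(X,Y,V)$ be the state after step 4 of the flight, given $S=s$. Apply to it the diffeomorphism
$$
(X,Y,V)\mapsto\big(X-h\,\psi_s\circ\Theta_s^{-1}(X,V),\ Y,\ V\big).
$$
This map leaves $(Y,V)$ unchanged, so it decreases the divergence from $\Pi$ by at most $\Delta(s)$.

Its Jacobian determinant is $\det(\mathbf I-h\nabla\psi_s\mathbf A_s)$. The gradient of $\mathcal H$ in $X$ is $2$-Lipschitz, and at the present state it equals $G_s+x-y$. By (8) and (9),
$$
-\Delta(s)\le-h\,\mathbf E[\psi_s\cdot(G_s+x-y)]+h\,\mathbf E\operatorname{tr}(\nabla\psi_s\mathbf A_s)+Ch^2\,\mathbf E\big[|\psi_s|^2+|\nabla\psi_s|^2\big].
$$

Integrate this inequality with respect to $\lambda$. For each initial state, $\psi$ and $\nabla\psi$ are orthogonal to all polynomials of degree at most $k'$. Hence the term containing $x-y$ vanishes, $G$ may be replaced by $\psi$, and $\mathbf A$ may be replaced by $\mathsf P_{k'}^\perp\mathbf A$. Using (15) and $b_{k'}\le b_k$, we get
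$$
a_{k'}^2\le\Delta/h+Cb_k(hb_k+\xi)+Ch(a_{k'}^2+b_k^2).
$$
Since $2b_k\xi\le hb_k^2+\xi^2/h$ and $h\le1/C$, it follows that
$$
a_{k'}\le C\big(h^{1/2}b_k+h^{-1/2}\xi\big). \tag{16}
$$

**Step 3: the derivative in $x$.** Given $(y,v)$, the law of $x$ is exactly $\pi_y$. Apply Lemma 2 to $\psi_s(\cdot,v)$ with $\Lambda=h^{-1/4}$, and average the square of the resulting inequality over $(y,v)$ and $s$. Lemma 3 gives $N_r\le C\sqrt p$, and $\Lambda^{1-r}=h^L$. With (16), we obtain
$$
\|\mathsf P_{k'}^\perp\nabla_xG\|\le C\big(h^{-1/4}a_{k'}+h^L\sqrt p\big)\le C\big(h^{1/4}b_k+h^{-3/4}\xi\big). \tag{17}
$$

**Step 4: the derivative in $v$.** The chain rule gives $\nabla_vG_s=(\nabla_xG_s)\mathbf B_s$. Compare this product with $(\mathsf P_{k'}\nabla_xG)(\mathsf P_{k'}\mathbf B)$, which is a polynomial of degree at most $2k'$. All the factors are bounded in operator norm, so
$$
\|\mathsf P_{2k'}^\perp\nabla_vG\|\le C\big(\|\mathsf P_{k'}^\perp\nabla_xG\|+\|\mathsf P_{k'}^\perp\mathbf B\|\big).
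$$
Combined with (15)–(17), this proves (14).

**Step 5: iteration.** Let $k_0=0$ and $k_{i+1}=2L(k_i+2)$. Then $k_{i+1}+1\le6L(k_i+1)$, so $k_{4L}<n$. Applying (14) a total of $4L$ times gives
$$
a_{k_{4L}}+b_{k_{4L}}\le C\big(h^L\sqrt p+h^{-3/4}\xi\big)\le Ch^{-3/4}\xi .
$$
The proposition now follows from (13). ∎

## 9. Proofs of the complexity bounds

### 9.1. Proof of Theorem 3

**An idealized run.** Let $t_k$ be the time at which the $k$th flight of an epoch ends. The constant $\mathbf Ee^{-S/h}<1$ depends only on $L$, and
$$
\mathbf P(t_N<T)\le e^{T/h}(\mathbf Ee^{-S/h})^N .
$$
We can therefore take $N=\lceil C_1(T/h)\log D\rceil$, with $C_1$ independent of $h_0$, so that $\mathbf P(t_N<T)\le\varepsilon/(6J)$.

We first analyze a run in which all draws from $\pi_y$ are exact, and in which each epoch follows the exact flow (1) after time $t_N$.

Let $\alpha=C\sqrt h$ and $\beta=Ch^{2L+1/2}$, where $C$ is the constant of Theorem 2. Since $h^{2L-1/2}\le h_0D^{-9/4}$, we have
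$$
N\beta p\le Ch_0D^{-9/4}\varkappa p\log D\le Ch_0\varepsilon^2 .
$$
Choose $h_0$ so that Theorem 2 applies, $\alpha\le1/20$, and $N\beta p\le\varepsilon^2/20$.

**One epoch.** Let $F<\infty$ be the divergence of $y$ from $\bar\pi$ at the start of the epoch. We check the assumptions of Theorem 1.

There are at most $N$ flights. All the maps involved have linear growth, as does the root mean square of $\pi_y$ as a function of $y$. So the supremum of the process on $[0,T]$ is square-integrable. The paths have one-sided limits, $Y$ is continuous, and $V$ jumps at any fixed time with probability zero. This gives (a).

During a flight, the derivative of $\nabla\psi(Y_s)\cdot V_s$ is the integrand in (b) plus $\nabla\psi(Y_s)\cdot R_s$. Condition on the starting time and the starting state of the flight. Up to any horizon $b\le h$, the extra term contributes
$$
\int_0^b\mathbf P(S>s)\,\nabla\psi(y+Q_s-x)\cdot R_s\,ds
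$$
in expectation. Corrections have density $h^{-1}\mathbf P(S>s)$, so they contribute exactly the opposite amount. Resampling does not change $(Y,V)$, and the exact flow has no residual. Summing over the flights gives (b).

For (c), condition on the durations of the first $k$ flights. Let $K_k$ be the divergence from $\Pi$ of the conditional law of the state at time $t_k$, after resampling. Thus $K_0=F$. Let $\Delta_k$ be the dissipation of the next flight. Theorem 2 with $b=h$ gives
$$
\mathbf EK_{k+1}+(1-\alpha)\,\mathbf E\Delta_k\le\mathbf EK_k+\beta(p+\mathbf EK_k),
$$
so all these expectations are finite. Put
$$
\Gamma=\sum_{k<N}\mathbf E\big[\alpha\Delta_k+\beta(p+K_k)\big].
$$
Telescoping shows that $\mathbf EK_k+\sum_{j<k}\mathbf E\Delta_j\le F+\Gamma$ for all $k\le N$. Hence $\Gamma\le(\alpha+N\beta)(F+\Gamma)+N\beta p$, which implies
$$
F+\Gamma\le\bar K:=\tfrac{10}9\big(F+\varepsilon^2/20\big).
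$$

Now fix $t\le T$. Let $\mathcal K_t$ be the divergence of the conditional law of the state at time $t$, given all the durations. On the event $t_k<t$, apply Theorem 2 with $b=(t-t_k)\wedge h$. Since resampling can only decrease the divergence,
$$
\mathbf E[\mathcal K_{t\wedge t_{k+1}}-\mathcal K_{t\wedge t_k}]\le\mathbf E[\alpha\Delta_k+\beta(p+K_k)].
$$
The exact flow preserves the divergence, so $\mathbf E\mathcal K_t\le F+\Gamma\le\bar K$. Convexity of relative entropy gives (c).

Theorem 1 and Talagrand's inequality now bound the divergence of $y$ at the end of the epoch by
$$
\frac{20}{27}\Big(F+\frac{\varepsilon^2}{20}\Big)+\frac4{75}F\le\frac45F+\frac{\varepsilon^2}{20}. \tag{18}
$$

**All epochs.** Smoothness and strong convexity give
$$
\mathrm{KL}(\mathcal N(\theta_0,\mathbf I)\|\pi)\le f(\theta_0)-\min f+\tfrac p2\log\varkappa\le\varkappa p .
$$
By data processing, the first epoch starts with $F\le\varkappa p$. By (18), this bound persists, and after $J$ epochs
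$$
F\le(4/5)^J\varkappa p+\varepsilon^2/4\le\varepsilon^2/2 .
$$
The final draw maps $\bar\pi$ to $\pi$. By data processing and Pinsker's inequality, the idealized output is within total variation distance $\varepsilon/2$ of $\pi$.

**The actual run.** There are at most $N'=J(N+1)+1$ draws from the distributions $\pi_y$. The actual run differs from the idealized one in three ways. If it aborts, it returns $\theta_0$.

1. It aborts if an epoch needs more than $N$ flights. In the idealized run, this has probability at most $\varepsilon/6$.
2. It aborts if a draw is requested at a point with $|\nabla f(y)|^2>144N'D$. At each draw of the idealized run, the expected divergence is at most $2\varkappa p$, so (10) gives $\mathbf E|\nabla f(y)|^2\le24\varkappa p$. By Markov's inequality and a union bound, this event has probability at most $\varepsilon/6$.
3. It performs each draw using Fact A, with $x_0=y$, accuracy $\varepsilon/(6N')$ and $\nu=1/(16L)$.

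Couple the two runs draw by draw. They agree with probability at least $1-\varepsilon/2$, which proves the accuracy claim.

Finally, $N'\le C\sqrt\varkappa\,D^{3/(2L)}\log^2D\le CD^3$. The quantity raised to the power $\nu$ in Fact A is thus at most $CD^4$, and each draw costs at most $CD^{1/(4L)}$ gradients. The rest of a flight costs at most $C$ gradients. The total is at most
$$
C\sqrt\varkappa\,D^{7/(4L)}\log^2D\le C\sqrt\varkappa\,D^{2/L}. \qquad\blacksquare
$$

### 9.2. Proof of Corollary 1

After rescaling, we may take $\eta=1$. The potential $f=-\log\pi$ is smooth and satisfies $\varkappa_\eta^{-1}\mathbf I\preceq\nabla^2f\preceq\mathbf I$. Its higher derivatives are cumulants, which we bound by iterating the Poincaré inequality. Related estimates for smoothed potentials are used by Chen, Chewi, Lu and Zhang (2026) and by OpenAI (2026).

Fix $y$, and let $X$ have law proportional to $e^{-|x-y|^2/2}\pi_0(dx)$. This law is $1$-strongly log-concave, so it satisfies the Poincaré inequality with constant $1$. Its log-Laplace transform is
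$$
\ell(t)=f(y)-f(y+t)+y\cdot t+|t|^2/2 .
$$
Let $P_k(x)$ be the tensor of $k$th derivatives of $t\mapsto e^{t\cdot x-\ell(t)}$ at $t=0$. Then $P_0=1$, and $\mathbf EP_k(X)=0$ for $k\ge1$.

If $A$ is a symmetric $k$-tensor with slices $A_i$, then $\partial_i\langle A,P_k\rangle=k\langle A_i,P_{k-1}\rangle$. By the Poincaré inequality and induction,
$$
\mathbf E\langle A,P_k(X)\rangle^2\le k^2\sum_i\mathbf E\langle A_i,P_{k-1}(X)\rangle^2\le(k!)^2|A|^2 .
$$
Differentiating the identity $u\cdot\nabla\ell(t)=\mathbf E[(u\cdot X)e^{t\cdot X-\ell(t)}]$ gives
$$
\langle A,\nabla^k(u\cdot\nabla\ell)(0)\rangle=\mathrm{Cov}\big(u\cdot X,\langle A,P_k(X)\rangle\big)\le k!\,|u|\,|A| .
$$
Hence $|\nabla^k(u\cdot\nabla f)(y)|\le k!\,|u|$ for all $k\ge2$. Since $k!\le r^{k+1}$ for $k\le r$, the potential satisfies $\mathcal C_r(1/\varkappa_\eta,r^2)$ for every $r$. It remains to apply Theorem 3 with $L=\lceil2/\nu\rceil$. ∎
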